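\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm,bm}
\usepackage{natbib}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Short Convergence Proof for Consensus Planning\\ with Primal, Dual, and Proximal Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In consensus planning, a coordinator leads several agents to a common plan of least total cost. Maggiar, Dicker, and Mahoney gave an algorithm that accepts any mix of primal, dual, and proximal agents, and their main theorem is its ergodic $O(1/k)$ convergence rate. Their proof takes several pages and relies on a Lyapunov function that contains the convex conjugates of the dual agents' costs. In this paper, we derive the theorem, with the same assumptions and constants, by adding one inequality to one identity. The inequality says that each agent minimizes a strongly convex function, and the identity is the square of the price update. The argument needs no gradient optimality conditions, three-point identities, or conjugate duality. It also gives plain convergence, and it improves the two-step linear rate known for smooth strongly convex costs to a one-step rate.
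\end{abstract}

\section{Introduction}

\paragraph{Consensus Planning.}
Systems that share resources, such as those in charge of buying and of storage in a supply chain, have to settle on a single plan. A coordinator can bring this about by repeatedly exchanging plans and prices with them. Existing systems do not all answer the same kind of query: some report a gradient, some respond to a price, and some can solve a penalized subproblem. The 3-Agent Consensus Planning algorithm (3ACP) of \citet{mdm} coordinates the three kinds together.

\paragraph{Problem.}
The main convergence theorem of \citet[Section~4.4]{mdm} states that the running averages of the iterates of 3ACP are optimal and feasible up to $O(1/k)$. The difficulty lies in finding a quantity that decreases when the types are mixed. The original proof substitutes the optimality conditions of each type into a saddle point inequality and expands the result with three-point identities. The dual agents leave behind a cross term. It is absorbed by adding Bregman divergences of conjugate functions to the Lyapunov function, and a second proposition, based on the smoothness of these conjugates, is then needed to control the sign of the remainder. We ask whether these steps can be avoided.

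\paragraph{Main contributions.}
We show that they can. Whatever its type, an agent with learning rate $\rho_i$ minimizes a $\rho_i$-strongly convex function. Comparing the values of this function at its minimizer and at the optimal plan produces the same terms as squaring the price update, so that adding the two relations gives a descent inequality. The complete proof of the main theorem (Theorem~\ref{thm:sublinear}) consists of Appendices~\ref{app:descent} and~\ref{app:sublinear}. We also deduce the other two convergence theorems of \citet{mdm}. For the linear rate, we obtain in one iteration the contraction that they obtain in two, once a constant in their statement is corrected (Remark~\ref{rem:two_step}).

\section{Background}

\subsection{Consensus Problem}

Let $\cM$ be a finite set of agents with costs $g_i:\mathbb{R}^n\to\mathbb{R}\cup\{+\infty\}$. Bold letters denote stacked vectors, such as $\mathbf{x}=(x_i)_{i\in\cM}$, and $Az:=(z,\dots,z)$. The problem is:
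\begin{align}
\min_{\mathbf{x},z}~\sum_{i\in\cM}g_i(x_i)\qquad\text{s.t.}\quad Az=\mathbf{x}.\label{eq:problem}
\end{align}

\subsection{Agents}

The set $\cM$ is partitioned into three possibly empty classes.
\begin{description}
\item[Primal Agents ($\cP$):] given a plan, they report the gradient of their cost.
\item[Dual Agents ($\cD$):] given a price, they report their best plan at that price.
\item[Proximal Agents ($\cX$):] given a price and a reference plan, they report their best plan under a quadratic penalty for leaving the reference.
\end{description}

\subsection{Previous Work}

With a single type of agent, 3ACP is Bregman ADMM \citep{wang}, dual ascent, or consensus ADMM \citep{boyd}. Streamlined analyses of ADMM and its relatives are given by \citet{sabach}, who work with function values as we do, and by \citet{lu}. When $\cP=\emptyset$, 3ACP is, up to a scaling of the constraints, an instance of the three-block ADMM of \citet{davis}, whose convergence is obtained by applying three-operator splitting to the dual problem. For all three types together, the only proof we know of is that of \citet{mdm}.

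Our ingredients are classical. Comparing a regularized subproblem at two points is standard for proximal methods \citep{chen}. That strong convexity can take the place of a penalty is the idea of the alternating minimization algorithm \citep{tseng,bitterlich}. The orthogonality of consensus plans and prices with zero sum underlies the method of partial inverses \citep{spingarn} and progressive hedging \citep{rockafellar}.

From \citet{mdm} we take the common form \eqref{eq:unified} of the updates, the quantity $U^k$ below (an intermediate expression in their proof, denoted $\tilde V^k$), and the final averaging step. Like them, we prove the linear rate by bounding each term of the Lyapunov function by its decrease. What we add is the direct proof that $U^k$ itself decreases, and the one-step rate.

\section{Algorithm}

\subsection{Formulation}

Fix $\rho_i>0$ for $i\in\cM$, and $L_i\geq\beta_i$ for $i\in\cP$, where $\beta_i$ is a Lipschitz constant of $\nabla g_i$. The algorithm starts from plans $x_i^0$, their weighted average $z^0$, and prices with $\sum_i\lambda_i^0=0$. It repeats the following steps.
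\begin{description}
\item[Agent Updates:]
\begin{align*}
x_i^{k+1}&=\frac{L_ix_i^k+\rho_iz^k+\lambda_i^k-\nabla g_i(x_i^k)}{L_i+\rho_i},&&i\in\cP,\\
x_i^{k+1}&=\arg\min_x~g_i(x)-{\lambda_i^k}^Tx,&&i\in\cD,\\
x_i^{k+1}&=\arg\min_x~g_i(x)-{\lambda_i^k}^Tx+\frac{\rho_i}{2}\norm{x-z^k}^2,&&i\in\cX.
\end{align*}
\item[Consensus Update:] $z^{k+1}=\sum_{i\in\cM}\rho_ix_i^{k+1}\big/\sum_{i\in\cM}\rho_i$.
\item[Price Updates:] $\lambda_i^{k+1}=\lambda_i^k+\rho_i(z^{k+1}-x_i^{k+1})$ for $i\in\cM$.
\end{description}
The last two steps ensure that $\sum_i\lambda_i^k=0$ for every $k$.

\subsection{Comments}

Write $D_\psi(y,x):=\psi(y)-\psi(x)-\nabla\psi(x)^T(y-x)$, and let $\phi_i:=\frac{L_i}{2}\norm{\cdot}^2-g_i$ for $i\in\cP$. The three agent updates differ only in a penalty $p_i^k$:
\begin{align}
x_i^{k+1}=\arg\min_x~g_i(x)+p_i^k(x)-{\lambda_i^k}^Tx,\label{eq:unified}
\end{align}
where:
\begin{align*}
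p_i^k(x):=\begin{cases}
\frac{\rho_i}{2}\norm{x-z^k}^2+D_{\phi_i}(x,x_i^k),&i\in\cP,\\
0,&i\in\cD,\\
\frac{\rho_i}{2}\norm{x-z^k}^2,&i\in\cX.
\end{cases}
\end{align*}
Indeed, for a primal agent we have:
\begin{align}
g_i(x)+p_i^k(x)=g_i(x_i^k)+\nabla g_i(x_i^k)^T(x-x_i^k)+\frac{L_i}{2}\norm{x-x_i^k}^2+\frac{\rho_i}{2}\norm{x-z^k}^2.\label{eq:quadratic}
\end{align}

\section{Convergence}

\subsection{Overview of Results}

Section~\ref{sec:plain} states the descent inequality and the plain convergence of the algorithm. The main theorem, in Section~\ref{sec:sublinear}, depends only on the descent inequality. Section~\ref{sec:linear} gives the linear rate.

\subsection{Preliminaries and Assumptions}

The assumptions are those of \citet{mdm}. We do not require the costs of dual or proximal agents to be differentiable or finite everywhere.

\begin{assumption}\label{ass:convex}
Each $g_i$ is closed, proper, and convex. It is $\mu_i$-strongly convex if $i\in\cD$, and has a $\beta_i$-Lipschitz gradient on $\mathbb{R}^n$ if $i\in\cP$.
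\end{assumption}

\begin{assumption}\label{ass:saddle}
The Lagrangian $\sum_{i\in\cM}\big(g_i(x_i)+\lambda_i^T(z-x_i)\big)$ of \eqref{eq:problem} has a saddle point $(\mathbf{x}^*,z^*,\bm{\lambda}^*)$.
\end{assumption}

\begin{assumption}\label{ass:step}
We have $\rho_i\leq\mu_i$ for all $i\in\cD$.
\end{assumption}

We set $\mu_i=0$ where no strong convexity is assumed. For $i\in\cP$, the identity $D_{\phi_i}(y,x)=\frac{L_i}{2}\norm{y-x}^2-D_{g_i}(y,x)$ and the usual quadratic bounds on $g_i$ give:
\begin{align}
0\leq D_{\phi_i}(y,x)\leq\frac{L_i-\mu_i}{2}\norm{y-x}^2.\label{eq:bregman}
\end{align}
In particular, all the penalties are non-negative.

The saddle point property is equivalent to the conditions $x_i^*=z^*$, $\sum_i\lambda_i^*=0$, and:
\begin{align*}
f_i(x):=g_i(x)-g_i(z^*)-{\lambda_i^*}^T(x-z^*)\geq0\qquad\text{for all }x\text{ and all }i.
\end{align*}
For any $\mathbf{x}$ and $z$, the objective error can then be written as:
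\begin{align}
\sum_{i\in\cM}g_i(x_i)-\sum_{i\in\cM}g_i(x_i^*)=\sum_{i\in\cM}f_i(x_i)+{\bm{\lambda}^*}^T(\mathbf{x}-Az).\label{eq:gap}
\end{align}
Our Lyapunov function $U^k$, and the function $V^k$ in terms of which \citet{mdm} state their results, are:
\begin{align*}
U^k&:=\sum_{i\in\cM}\left(\frac{1}{2\rho_i}\norm{\lambda_i^k-\lambda_i^*}^2+p_i^k(z^*)\right),&
V^k&:=U^k+\sum_{i\in\cD}D_{g_i^*}(\lambda_i^k,\lambda_i^*),
\end{align*}
where $g_i^*(\lambda):=\sup_x\{\lambda^Tx-g_i(x)\}$. As $g_i^*$ is convex, $0\leq U^k\leq V^k$. We use nothing else about $V^k$ before Section~\ref{sec:linear}.

\begin{remark}
The last term of $V^k$ is printed as $D_{-g_i^*}$ in \citet{mdm}. Their Appendices A.1 and A.2 use $-g_i^*$ as a convex function with gradient $x_i^{k+1}$ at $\lambda_i^k$, so it is the function denoted here by $g_i^*$.
\end{remark}

\subsection{Plain Convergence}\label{sec:plain}

We begin with the descent inequality. Every term on its left-hand side is non-negative, so $U^k$ is non-increasing.

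\begin{proposition}\label{prop:descent}
Under Assumptions~\ref{ass:convex}, \ref{ass:saddle}, and \ref{ass:step}, we have for all $k\geq0$:
\begin{align}
\sum_{i\in\cM}(f_i+p_i^k)(x_i^{k+1})+\sum_{i\in\cD}\frac{\rho_i}{2}\norm{z^{k+1}-z^*}^2\leq U^k-U^{k+1}.\label{eq:descent}
\end{align}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:descent}.
\end{proof}

\begin{theorem}[Convergence of 3ACP]\label{thm:plain}
Under Assumptions~\ref{ass:convex}, \ref{ass:saddle}, and \ref{ass:step}:
\begin{align*}
\sum_{i\in\cM}g_i(x_i^k)\to\sum_{i\in\cM}g_i(x_i^*),\qquad z^k-x_i^k\to0\quad\forall i\in\cM.
\end{align*}
If $\cD\neq\emptyset$, then $(\mathbf{x}^k,z^k,\bm{\lambda}^k)$ converges to a saddle point $(\mathbf{x}^*,z^*,\bar{\bm{\lambda}})$, and $\bar\lambda_i=\lambda_i^*$ whenever $g_i$ is differentiable at $z^*$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:plain}.
\end{proof}

This includes the limit $\lambda_i^k\to\lambda_i^*$, $i\in\cD$, of \citet[Section~4.3]{mdm}, whose proof takes these costs to be smooth. Without differentiability the optimal prices need not be unique, so the limit cannot be prescribed.

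\subsection{Sublinear Convergence}\label{sec:sublinear}

The case $C=2V^0$ of the next result is the main theorem of \citet{mdm}.

\begin{theorem}[Ergodic Sublinear Convergence]\label{thm:sublinear}
Suppose that Assumptions~\ref{ass:convex}, \ref{ass:saddle}, and \ref{ass:step} hold. Let $C\geq2U^0$, $\bar\rho:=\max_i\rho_i$, $\underline{\rho}:=\min_i\rho_i$, and:
\begin{align*}
\hat{\mathbf{x}}^{K+1}&:=\frac{1}{K+1}\sum_{k=0}^K\mathbf{x}^{k+1},&\hat z^{K+1}&:=\frac{1}{K+1}\sum_{k=0}^Kz^{k+1}.
\end{align*}
Then, for every $K\geq0$:
\begin{align}
\left\lvert\sum_{i\in\cM}g_i(\hat x_i^{K+1})-\sum_{i\in\cM}g_i(x_i^*)\right\rvert&\leq\frac{C}{2(K+1)}+\frac{2\sqrt{\bar\rho C}\,\norm{\bm{\lambda}^*}}{\underline{\rho}(K+1)},\label{eq:objective}\\
\norm{A\hat z^{K+1}-\hat{\mathbf{x}}^{K+1}}&\leq\frac{2\sqrt{\bar\rho C}}{\underline{\rho}(K+1)}.\label{eq:feasibility}
\end{align}
\end{theorem}

\begin{proof}
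See Appendix~\ref{app:sublinear}.
\end{proof}

\subsection{Linear Convergence}\label{sec:linear}

For the linear rate, Assumption~\ref{ass:convex} is strengthened as follows.

\begin{assumption}\label{ass:linear}
Every $g_i$, $i\in\cM$, is $\mu_i$-strongly convex with $\mu_i>0$ and has a $\beta_i$-Lipschitz gradient on $\mathbb{R}^n$.
\end{assumption}

Set $L_i:=\beta_i$ for $i\notin\cP$. Reading empty minima and divisions by zero as $+\infty$, define:
\begin{align*}
\kappa:=\min\left\{\min_{i\in\cM}\frac{\rho_i}{L_i+\rho_i},~\min_{i\in\cP\cup\cX}\frac{\mu_i}{\rho_i},~\min_{i\in\cP}\frac{\mu_i}{L_i-\mu_i}\right\}.
\end{align*}

\begin{theorem}[One-Step Linear Convergence]\label{thm:linear}
Under Assumptions~\ref{ass:saddle}, \ref{ass:step}, and \ref{ass:linear}, we have for all $k\geq0$:
\begin{align*}
V^{k+1}\leq\left(1+\frac{\kappa}{2}\right)^{-1}U^k\leq\left(1+\frac{\kappa}{2}\right)^{-1}V^k.
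\end{align*}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:linear}.
\end{proof}

\begin{remark}\label{rem:two_step}
The bound of \citet[Section~4.5]{mdm} is $V^{k+2}\leq(1+c/2)^{-1}V^k$, with:
\begin{align*}
c&:=\min\left\{\frac{\underline{\rho}_{\cM}}{\alpha_{\cM}},\frac{\underline{\mu}_{\cD}}{\alpha_{\cD}},\frac{\underline{\mu}_{\cP\cup\cX}}{\bar\rho_{\cP\cup\cX}},\frac{\underline{\mu}_{\cP}}{\max_{i\in\cP}L_{\phi_i}}\right\},&
\alpha_{\mathcal{S}}&:=\max_{i\in\mathcal{S}}\{\beta_i+L_{\phi_i}+\rho_i\}.
\end{align*}
Here lower and upper bars denote minima and maxima over the indicated set, and $L_{\phi_i}:=L_i-\mu_i$. Since $\beta_i+L_{\phi_i}\geq L_i$, we have $c\leq\kappa$. Theorem~\ref{thm:linear} therefore implies this bound, as well as their corollary for agents of a single type.

Their statement has $\beta_i-\mu_i$ in place of $L_i-\mu_i$. The two agree when $L_i=\beta_i$, but in general the rate must depend on $L_i$. A single primal agent with $g(x)=x^2/2$ and $\rho=1$ has $x^{k+1}=\frac{L}{L+1}x^k$ and $V^k=\frac{L}{2}(x^k)^2$, so that $V^{k+2}/V^k\to1$ as $L\to\infty$.
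\end{remark}

\section{Practical Considerations}

The proof shows what happens when a dual agent's learning rate is set above $\mu_i$. Suppose that $\mu_i<\rho_i<2\mu_i$. Inequality \eqref{eq:agent} below then holds with $m_i=\mu_i$. Adding to it $\frac{\rho_i-\mu_i}{2}\norm{x_i}^2\leq(\frac{\rho_i}{\mu_i}-1)f_i(x_i)$ restores $m_i=\rho_i$, at the cost of a factor $2-\rho_i/\mu_i>0$ in front of $f_i(x_i)$. Hence Theorems~\ref{thm:plain} and~\ref{thm:sublinear} hold whenever $\rho_i<2\mu_i$ for all $i\in\cD$, provided that the first term of the bound in \eqref{eq:objective} is divided by $\min\{1,\min_{i\in\cD}(2-\rho_i/\mu_i)\}$. This is the range of step sizes familiar from \citet{tseng} and \citet{davis}.

\section{Conclusion}

The three interfaces of 3ACP share one property: each agent minimizes a function whose modulus of strong convexity is at least its learning rate. Together with the zero sum of the prices, this property gives the $O(1/k)$ rate for any mix of agents. The same two facts give plain convergence and, for smooth strongly convex costs, a contraction at every iteration.

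\begin{thebibliography}{99}

\bibitem[Bitterlich et~al.(2018)]{bitterlich}
S.~Bitterlich, R.~I. Bo\c{t}, E.~R. Csetnek, and G.~Wanka. The proximal alternating minimization algorithm for two-block separable convex optimization problems with linear constraints. arXiv:1806.00260, 2018.

\bibitem[Boyd et~al.(2011)]{boyd}
S.~Boyd, N.~Parikh, E.~Chu, B.~Peleato, and J.~Eckstein. Distributed optimization and statistical learning via the alternating direction method of multipliers. \emph{Foundations and Trends in Machine Learning}, 3(1):1--122, 2011.

\bibitem[Chen and Teboulle(1993)]{chen}
G.~Chen and M.~Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. \emph{SIAM Journal on Optimization}, 3(3):538--543, 1993.

\bibitem[Davis and Yin(2017)]{davis}
D.~Davis and W.~Yin. A three-operator splitting scheme and its optimization applications. \emph{Set-Valued and Variational Analysis}, 25:829--858, 2017. See Section~2.3 of arXiv:1504.01032.

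\bibitem[Lu and Yang(2023)]{lu}
H.~Lu and J.~Yang. On a unified and simplified proof for the ergodic convergence rates of PPM, PDHG and ADMM. arXiv:2305.02165, 2023.

\bibitem[Maggiar et~al.(2024)]{mdm}
A.~Maggiar, L.~Dicker, and M.~W. Mahoney. Consensus planning with primal, dual, and proximal agents. arXiv:2408.16462, 2024. Also in \emph{INFORMS Journal on Optimization}, doi:10.1287/ijoo.2024.0054. Section numbers refer to the version dated October 21, 2025.

\bibitem[Rockafellar and Wets(1991)]{rockafellar}
R.~T. Rockafellar and R.~J.-B. Wets. Scenarios and policy aggregation in optimization under uncertainty. \emph{Mathematics of Operations Research}, 16(1):119--147, 1991.

\bibitem[Sabach and Teboulle(2022)]{sabach}
S.~Sabach and M.~Teboulle. Faster Lagrangian-based methods in convex optimization. \emph{SIAM Journal on Optimization}, 32(1):204--227, 2022.

\bibitem[Spingarn(1983)]{spingarn}
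J.~E. Spingarn. Partial inverse of a monotone operator. \emph{Applied Mathematics and Optimization}, 10:247--265, 1983.

\bibitem[Tseng(1991)]{tseng}
P.~Tseng. Applications of a splitting algorithm to decomposition in convex programming and variational inequalities. \emph{SIAM Journal on Control and Optimization}, 29(1):119--138, 1991.

\bibitem[Wang and Banerjee(2014)]{wang}
H.~Wang and A.~Banerjee. Bregman alternating direction method of multipliers. In \emph{Advances in Neural Information Processing Systems 27}, 2014.

\end{thebibliography}

\appendix

\section{Proofs}

The algorithm and the statements are unchanged by a translation of the plans, so we take $z^*=0$. Then $f_i\geq f_i(0)=0$. We write $u_i^k:=\lambda_i^k-\lambda_i^*$, so that $\sum_iu_i^k=0$ for every $k$.

\subsection{Proof of Proposition~\ref{prop:descent}}\label{app:descent}

Abbreviate $x_i:=x_i^{k+1}$ and $z:=z^{k+1}$.

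\begin{description}
\item[Agents:] By \eqref{eq:unified}, $x_i$ minimizes $F_i(y):=(f_i+p_i^k)(y)-{u_i^k}^Ty$. This function is $m_i$-strongly convex, where $m_i:=\rho_i+L_i$ on $\cP$ by \eqref{eq:quadratic}, $m_i:=\rho_i$ on $\cX$ because of the penalty, and $m_i:=\rho_i$ on $\cD$ by Assumption~\ref{ass:step}. Hence $F_i(x_i)+\frac{m_i}{2}\norm{y-x_i}^2\leq F_i(y)$ for all $y$. At $y=0$, this reads:
\begin{align}
(f_i+p_i^k)(x_i)-{u_i^k}^Tx_i+\frac{m_i}{2}\norm{x_i}^2\leq p_i^k(0).\label{eq:agent}
\end{align}
\item[Coordinator:] The price update says that $u_i^{k+1}-\rho_iz=u_i^k-\rho_ix_i$. Take squared norms, divide by $2\rho_i$, and sum over $i$. The cross terms on the left add up to $-z^T\sum_iu_i^{k+1}=0$, so:
\begin{align}
\sum_{i\in\cM}\left(\frac{\norm{u_i^{k+1}}^2}{2\rho_i}+\frac{\rho_i}{2}\norm{z}^2\right)=\sum_{i\in\cM}\left(\frac{\norm{u_i^k}^2}{2\rho_i}-{u_i^k}^Tx_i+\frac{\rho_i}{2}\norm{x_i}^2\right).\label{eq:coordinator}
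\end{align}
\end{description}
Add the inequalities \eqref{eq:agent} to \eqref{eq:coordinator}. The terms $-{u_i^k}^Tx_i+\frac{\rho_i}{2}\norm{x_i}^2$ cancel, leaving:
\begin{align}
\sum_{i\in\cM}\left((f_i+p_i^k)(x_i)+\frac{\norm{u_i^{k+1}}^2}{2\rho_i}+\frac{\rho_i}{2}\norm{z}^2\right)+\sum_{i\in\cP}\frac{L_i}{2}\norm{x_i}^2\leq U^k.\label{eq:sum}
\end{align}
This implies \eqref{eq:descent}, because $p_i^{k+1}(0)$ vanishes on $\cD$, equals $\frac{\rho_i}{2}\norm{z}^2$ on $\cX$, and by \eqref{eq:bregman} is at most $\frac{\rho_i}{2}\norm{z}^2+\frac{L_i}{2}\norm{x_i}^2$ on $\cP$. \qed

\subsection{Proof of Theorem~\ref{thm:plain}}\label{app:plain}

The right-hand side of \eqref{eq:descent} is summable over $k$, so each term on the left tends to $0$. In particular, $f_i(x_i^k)\to0$ for all $i$, and $x_i^{k+1}-z^k\to0$ for $i\notin\cD$. If $\cD\neq\emptyset$, we also get $z^k\to0$, and $x_i^k\to0$ for $i\in\cD$ because $f_i(x)\geq\frac{\mu_i}{2}\norm{x}^2$. All the plans therefore tend to $0$ in that case.

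Whether or not $\cD$ is empty, we thus have $x_i^{k+1}-z^k\to0$ for all $i$. Taking the weighted average gives $z^{k+1}-z^k\to0$, whence $z^k-x_i^k\to0$. The objective converges by \eqref{eq:gap}.

It remains to treat the prices when $\cD\neq\emptyset$. They are bounded since $U^k\leq U^0$, so a subsequence tends to some $\bar{\bm{\lambda}}$ with $\sum_i\bar\lambda_i=0$. By \eqref{eq:unified}, $\lambda_i^k-\nabla p_i^k(x_i^{k+1})\in\partial g_i(x_i^{k+1})$, and $\nabla p_i^k(x_i^{k+1})\to0$ because all the plans tend to $0$. The graph of $\partial g_i$ is closed, so $\bar\lambda_i\in\partial g_i(0)$, and $(\mathbf{x}^*,z^*,\bar{\bm{\lambda}})$ is a saddle point. The sequence $U^k$ defined by this saddle point is non-increasing by Proposition~\ref{prop:descent}, and it tends to $0$ along the subsequence. Hence $\bm{\lambda}^k\to\bar{\bm{\lambda}}$. If $g_i$ is differentiable at $0$, then $\bar\lambda_i=\nabla g_i(0)=\lambda_i^*$. \qed

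\subsection{Proof of Theorem~\ref{thm:sublinear}}\label{app:sublinear}

Proposition~\ref{prop:descent} gives $\norm{\mathbf{u}^k}^2\leq2\bar\rho\,U^k\leq2\bar\rho\,U^0\leq\bar\rho C$ for all $k$. The price updates add up to:
\begin{align*}
(K+1)\rho_i\left(\hat z^{K+1}-\hat x_i^{K+1}\right)=u_i^{K+1}-u_i^0,
\end{align*}
and \eqref{eq:feasibility} follows from $\norm{\mathbf{u}^{K+1}-\mathbf{u}^0}\leq2\sqrt{\bar\rho C}$. Next, Jensen's inequality and the sum of \eqref{eq:descent} over $k$ give:
\begin{align*}
0\leq\sum_{i\in\cM}f_i(\hat x_i^{K+1})\leq\frac{1}{K+1}\sum_{k=0}^K\sum_{i\in\cM}f_i(x_i^{k+1})\leq\frac{U^0}{K+1}\leq\frac{C}{2(K+1)}.
\end{align*}
Inserting this and \eqref{eq:feasibility} into \eqref{eq:gap} at $(\hat{\mathbf{x}}^{K+1},\hat z^{K+1})$ yields \eqref{eq:objective}. \qed

\subsection{Proof of Theorem~\ref{thm:linear}}\label{app:linear}

We keep the notation of Appendix~\ref{app:descent}. Let $\Delta_i:=(f_i+p_i^k)(x_i)$ for $i\notin\cP$, let $\Delta_i:=(f_i+p_i^k)(x_i)+\frac{\mu_i}{2}\norm{x_i}^2$ for $i\in\cP$, and let $\Delta:=\sum_i\Delta_i$. It suffices to show that:
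\begin{align}
V^{k+1}\leq U^k-\Delta\qquad\text{and}\qquad U^k\leq\left(1+\frac{2}{\kappa}\right)\Delta,\label{eq:two_bounds}
\end{align}
since then $V^{k+1}\leq(1-\frac{\kappa}{\kappa+2})U^k=(1+\frac{\kappa}{2})^{-1}U^k$.

\begin{description}
\item[First bound:] For $i\in\cD$, the slack in \eqref{eq:agent} is $s_i:=-F_i(x_i)-\frac{\rho_i}{2}\norm{x_i}^2$, so \eqref{eq:sum} remains true with $\sum_{i\in\cD}s_i$ added on the left. Using $u_i^k-\rho_ix_i=u_i^{k+1}-\rho_iz$, the inequality $F_i(x_i)+\frac{\rho_i}{2}\norm{y-x_i}^2\leq F_i(y)$ rearranges to:
\begin{align*}
{u_i^{k+1}}^Ty-f_i(y)\leq s_i+\rho_iz^Ty-\frac{\rho_i}{2}\norm{y}^2\leq s_i+\frac{\rho_i}{2}\norm{z}^2.
\end{align*}
The supremum over $y$ of the left-hand side is $g_i^*(\lambda_i^{k+1})+g_i(0)$. This equals $D_{g_i^*}(\lambda_i^{k+1},\lambda_i^*)$, because $g_i^*(\lambda_i^*)=-g_i(0)$ and $\nabla g_i^*(\lambda_i^*)=z^*=0$. For $i\in\cP$, \eqref{eq:bregman} gives $D_{\phi_i}(0,x_i)+\frac{\mu_i}{2}\norm{x_i}^2\leq\frac{L_i}{2}\norm{x_i}^2$. Substituting both estimates into the strengthened \eqref{eq:sum} gives $\Delta+V^{k+1}\leq U^k$.

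\item[Second bound:] Call $\psi$ $\ell$-smooth if $D_\psi(y,x)\leq\frac{\ell}{2}\norm{y-x}^2$ for all $x,y$. If in addition $\psi\geq0$, the choice $y=x-\nabla\psi(x)/\ell$ shows that:
\begin{align}
\norm{\nabla\psi(x)}^2\leq2\ell\,\psi(x).\label{eq:gradient}
\end{align}
The function $f_i+p_i^k$ is non-negative and $(L_i+\rho_i)$-smooth, and its gradient at $x_i$ is $u_i^k$. Therefore, for all $i\in\cM$:
\begin{align}
\frac{\norm{u_i^k}^2}{2\rho_i}\leq\frac{L_i+\rho_i}{\rho_i}\Delta_i\leq\frac{\Delta_i}{\kappa}.\label{eq:price_bound}
\end{align}
The penalty $p_i^k$ is non-negative and $\ell_i$-smooth, with $\ell_i=\rho_i$ on $\cX$ and, by \eqref{eq:bregman}, $\ell_i=\rho_i+L_i-\mu_i$ on $\cP$. For these agents, smoothness, Young's inequality, and \eqref{eq:gradient} give:
\begin{align}
p_i^k(0)&\leq p_i^k(x_i)+\frac{\norm{\nabla p_i^k(x_i)}^2}{2\kappa\ell_i}+\frac{(1+\kappa)\ell_i}{2}\norm{x_i}^2\nonumber\\
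&\leq\left(1+\frac{1}{\kappa}\right)\left(p_i^k(x_i)+\frac{\kappa\ell_i}{2}\norm{x_i}^2\right)\leq\left(1+\frac{1}{\kappa}\right)\Delta_i.\label{eq:penalty_bound}
\end{align}
The last step uses $\frac{\kappa\rho_i}{2}\norm{x_i}^2\leq\frac{\mu_i}{2}\norm{x_i}^2\leq f_i(x_i)$ and, on $\cP$, also $\kappa(L_i-\mu_i)\leq\mu_i$. On $\cD$ we have $p_i^k(0)=0\leq(1+\frac{1}{\kappa})\Delta_i$ as well. Summing \eqref{eq:price_bound} and \eqref{eq:penalty_bound} over the agents proves the second bound in \eqref{eq:two_bounds}. \qed
\end{description}

\end{document}
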